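\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\vv}{{\bm V}}
\newcommand{\id}{\textnormal{Id}}
\newcommand{\ii}{\mathrm i}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\re}{Re}

\title[Split-Douglas-Rachford without Kuhn-Tucker points]
{Split-Douglas-Rachford without Kuhn-Tucker points: sharp bounds on the primal iterates for strongly monotone inclusions}
\author{Claude}
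\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we determine how far the primal iterates of the Split-Douglas-Rachford algorithm of Brice\~no-Arias and Rold\'an can travel when the existence of a Kuhn-Tucker point is replaced by feasibility and strong monotonicity of the primal operator. A feasible point confines the solution, if there is one, to an explicit ball of radius $\rho$. We prove that, for all admissible metrics, the $n$th iterate lies within $\frac{\rho}{2\pi}\log n+O(1)$ of this ball. A linear example in $L^2(\R)$ attains this growth along a subsequence, constant included. In particular, the Douglas-Rachford shadow sequence can be unbounded although one operator is strongly monotone and the domains intersect. In total dimension $d$ the iterates are bounded, and the worst excursion during $n$ iterations from a feasible start has the exact order $\rho\min\{d,\log n\}$, even among problems with a Kuhn-Tucker point. Finally, convergence cannot be restored, even with one primal and two dual variables: every method that depends continuously on the operators and solves the instances with a Kuhn-Tucker point diverges on some feasible instance.
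\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the following inclusion, which is assumed to be feasible but need not have a solution.

\begin{pro}\label{prob}
Let $\H$ and $\G$ be real Hilbert spaces, let $L\colon\H\to\G$ be linear, bounded, and non-zero, and let $A\colon\H\to2^{\H}$ and $B\colon\G\to2^{\G}$ be maximally monotone. Suppose that $A$ is $\mu$-strongly monotone for some $\mu>0$ and that there exist $\bar x\in\H$, $\bar a\in A\bar x$, and $\bar v\in BL\bar x$. Consider the inclusion $0\in Ax+L^*BLx$ and its possibly empty set of Kuhn-Tucker points
\[
\bm Z=\big\{(\hat x,\hat v)\in\H\times\G~\big|~-L^*\hat v\in A\hat x,\ \hat v\in BL\hat x\big\},
\]
and set
\begin{equation}\label{e:ball}
\bar r=\bar a+L^*\bar v,\qquad c=\bar x-\frac{\bar r}{2\mu},\qquad \rho=\frac{\|\bar r\|}{2\mu}.
\end{equation}
\end{pro}

By strong monotonicity, there is at most one primal solution $\hat x$, and it satisfies $\|\hat x-c\|\le\rho$. The basic instance is $A=\id-h$, which amounts to evaluating the resolvent of $L^*BL$ at $h$. We study the method of Brice\~no-Arias and Rold\'an \cite{BR}, written in the form given in \cite[Remark~3.4(3)]{BR}, which has the same primal iterates as the original one.

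\begin{algo}[Split-Douglas-Rachford (SDR)]\label{alg}
Let $\varUpsilon\colon\H\to\H$ and $\Sigma\colon\G\to\G$ be bounded, self-adjoint, and strongly monotone, and suppose that $\varUpsilon^{-1}-L^*\Sigma L$ is monotone. Given $(x_0,v_0)\in\H\times\G$, iterate
\begin{equation}\label{e:alg}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
x_{n+1}=J_{\varUpsilon A}(x_n-\varUpsilon L^*v_n)\\
v_{n+1}=J_{\Sigma B^{-1}}\big(v_n+\Sigma L(2x_{n+1}-x_n)\big).
\end{array}\right.
\end{equation}
\end{algo}

With scalar metrics, \eqref{e:alg} is the primal-dual splitting of \cite{cp,condat,vu}. When $L=\id$ and $\Sigma=\varUpsilon^{-1}$, it is the Douglas-Rachford splitting (DRS) \cite{LM}, and $(x_n)_{n\ge1}$ is the shadow sequence. Extending \cite{svaiter}, it is proved in \cite[Theorem~3.3]{BR} that SDR converges weakly as soon as $\bm Z\ne\varnothing$. One motivation in \cite{BR} is to avoid assuming that $L^*BL$ is maximally monotone. However, by Minty's theorem, this is precisely what is needed to have $\bm Z\neq\varnothing$ for $A=\id-h$ and every $h$. It is thus natural to ask what remains of the theorem when $\bm Z$ is empty. The question has a quantitative counterpart for solvable problems, since the usual estimates of $\|x_n-\hat x\|$ involve a dual solution, whose norm is not controlled by $\rho$.

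In the case of subdifferentials, multipliers are often dispensable. For instance, the Dykstra-like method of \cite{dykstra} computes the proximity operator of a sum of two convex functions whenever their domains intersect, whereas for two monotone operators its convergence is proved under the assumption that a solution exists. Convex programs without primal-dual solutions are studied for DRS in \cite{RLY}.

In the case of inconsistent inclusions, the shadow sequence of DRS may be unbounded \cite{BM17}. Its convergence to a solution of the \emph{normal problem}, obtained by a shift along the minimal displacement vector, is studied in \cite{BM21} for convex functions and in \cite{BCKMS} for a uniformly monotone and $3^*$ monotone operator. The latter is the closest work to ours. In Problem~\ref{prob} the minimal displacement vector is zero (Proposition~\ref{p:chords}), so the normal problem is the original one and it has no solution if $\bm Z=\varnothing$. To our knowledge, it was not known whether the shadow sequence is bounded in this situation.

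We answer this question with sharp bounds. For every choice of metrics and starting point in Algorithm~\ref{alg}, we prove that
\begin{equation}\label{e:intro}
\limsup_{n\to\infty}\frac{\|x_n\|}{\log n}\le\frac{\rho}{2\pi}.
\end{equation}
We construct an instance with $\H=\R$, $A$ affine, and $B$ the derivative on $L^2(\R)$ for which equality holds, for all scalar step-sizes and all starting points. It also yields an unbounded shadow sequence for DRS. If $\dim\H+\dim\G=d<\infty$, we prove that $(x_n)_{n\in\N}$ is bounded. More precisely, starting from $(\bar x,\bar v)$, the worst value of $\max_{k\le n}\|x_k-c\|$ is $\rho\min\{d,\log n\}$ up to absolute factors. The lower bounds for fixed $n$ hold for problems with $\bm Z\ne\varnothing$, so they also describe transients of SDR under the hypotheses of \cite{BR}.

Another contribution concerns other methods. The averages of the primal iterates are always bounded, and one could hope that some modification of SDR always converges. We show that this is impossible, already for $\H=\R$ and $\G=\R^2$, for every method whose iterates depend continuously on $B$ and which solves the instances with $\bm Z\ne\varnothing$. Our lower bounds use operators $B$ that are not required to be subdifferentials, and we make no claim of sharpness for convex optimization.

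Section~\ref{sec:not} contains the notation and the basic inequalities. The upper bounds are proved in Section~\ref{sec:upper} and the matching examples are built in Section~\ref{sec:lower}. Section~\ref{sec:any} deals with arbitrary continuous methods.

\section{Notations and Preliminaries}\label{sec:not}
We follow the notation of \cite{BC}. In particular, $J_A=(\id+A)^{-1}$ is the resolvent of $A$ and $N_D$ is the normal cone operator of a set $D$. The letter $C$ denotes positive absolute constants, which may change from line to line, and $t_+=\max\{t,0\}$. We identify $\mathbb C$ with the Euclidean plane.

We use three standard facts from \cite{BC}. Every monotone operator has a maximally monotone extension. The sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other. A maximally monotone operator with bounded domain is surjective.

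We also use the Herglotz representation \cite[Chapter~I]{garnett}: a positive harmonic function $h$ on $\{\re p>0\}$ has the form
\begin{equation}\label{e:herglotz}
h(p)=\alpha\re p+\int_{\R}\frac{\re p}{|p-\ii t|^2}\,d\nu(t)
\end{equation}
for some $\alpha\ge0$ and some positive measure $\nu$. Moreover, $d\nu(t)=\pi^{-1}h(\ii t)\,dt$ on every open interval of the imaginary axis to which $h$ extends continuously.

In the context of Problem~\ref{prob} and Algorithm~\ref{alg}, define
\[
\bm M\colon(x,v)\mapsto(Ax+L^*v)\times(B^{-1}v-Lx),\qquad
\vv\colon(x,v)\mapsto(\varUpsilon^{-1}x-L^*v,\ \Sigma^{-1}v-Lx).
\]
The operator $\vv$ is self-adjoint and monotone \cite[Proposition~2.1]{BR}. Hence $\scal{\cdot}{\cdot}_{\vv}=\scal{\cdot}{\vv\,\cdot}$ is a semi-inner product, whose seminorm we denote by $\|\cdot\|_{\vv}$. Writing $w_n=(x_n,v_n)$, the recurrence \eqref{e:alg} takes the proximal point form of \cite{HY},
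\begin{equation}\label{e:ppa}
(\forall n\in\N)\quad \vv(w_n-w_{n+1})\in\bm Mw_{n+1}.
\end{equation}

\begin{prop}\label{p:basic}
In the context of Problem~\ref{prob}, set $\bar w=(\bar x,\bar v)$, let $(w_n)_{n\in\N}$ and $(w'_n)_{n\in\N}$ be generated by Algorithm~\ref{alg} with the same metrics, and set $e_n=w_n-w_n'$. Then, for every $n\in\N$,
\begin{align}
\|e_{n+1}\|_{\vv}^2+\|e_{n+1}-e_n\|_{\vv}^2+2\mu\|x_{n+1}-x'_{n+1}\|^2&\le\|e_n\|_{\vv}^2,\label{e:two}\\
\|w_{n+1}-\bar w\|_{\vv}^2+\|w_{n+1}-w_n\|_{\vv}^2+2\mu\|x_{n+1}-c\|^2&\le\|w_n-\bar w\|_{\vv}^2+2\mu\rho^2.\label{e:anchor}
\end{align}
\end{prop}
\begin{proof}
If $m\in\bm M(x,v)$ and $m'\in\bm M(x',v')$, then $\scal{m-m'}{(x,v)-(x',v')}\ge\mu\|x-x'\|^2$. Thus \eqref{e:ppa} gives $\scal{e_n-e_{n+1}}{e_{n+1}}_{\vv}\ge\mu\|x_{n+1}-x'_{n+1}\|^2$, which is \eqref{e:two}. Since $(\bar r,0)\in\bm M\bar w$, we also have
\[
\scal{w_n-w_{n+1}}{w_{n+1}-\bar w}_{\vv}\ge\mu\|x_{n+1}-\bar x\|^2+\scal{\bar r}{x_{n+1}-\bar x}=\mu\big(\|x_{n+1}-c\|^2-\rho^2\big),
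\]
which is \eqref{e:anchor}.
\end{proof}

Summing \eqref{e:two}, we obtain
\begin{equation}\label{e:forget}
\sum_{n\ge1}\|x_n-x_n'\|^2\le\frac{\|w_0-w_0'\|_{\vv}^2}{2\mu}.
\end{equation}
Hence the asymptotic behavior of the primal iterates does not depend on the starting point. If $\bm Z\ne\varnothing$, the choice $w'_0\in\bm Z$ gives the well-known fact that $x_n\to\hat x$.

\section{Upper bounds for Algorithm~\ref{alg}}\label{sec:upper}
In the three propositions of this section we assume that $\rho>0$ and that $w_0=\bar w$. We set
\[
z_k=\frac{w_k-\bar w}{\rho\sqrt{2\mu}},\quad \xi_k=\frac{x_k-c}{\rho}\quad(k\ge1),\qquad z_k=0,\quad\xi_k=0\quad(k\le0).
\]
In the absence of a fixed point, we compare the orbit with its own shifts, through the squared chord lengths
\[
\psi_\ell(k)=\|z_{k+\ell}-z_k\|_{\vv}^2\qquad(\ell\ge1,\ k\in\Z).
\]

\begin{prop}\label{p:chords}
For every $\ell\ge1$ and $n\in\N$, the following hold:
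\begin{enumerate}
\item\label{c1} $\sup_k\psi_\ell(k)\le\ell$ and $\sum_{k\in\Z}|\psi_\ell(k+1)-\psi_\ell(k)|\le2\ell$.
\item\label{c2} $\sum_{k\in\Z}\|\xi_{k+\ell}-\xi_k\|^2\le\ell$. In particular, $\sum_{k=1}^{\ell}\|\xi_k\|^2\le\ell$.
\item\label{c3} $\psi_\ell$ is non-increasing on $\N$ and $\sum_{k>n}\|\xi_{k+\ell}-\xi_k\|^2\le\psi_\ell(n)$.
\item\label{c4} $\psi_1(n)\le9/\sqrt{n+1}$.
\end{enumerate}
\end{prop}
\begin{proof}
Set $d_k=z_{k+1}-z_k$. For every $k\in\Z$,
\begin{equation}\label{e:master}
\psi_\ell(k+1)+\|d_{k+\ell}-d_k\|_{\vv}^2+\|\xi_{k+1+\ell}-\xi_{k+1}\|^2\le\psi_\ell(k)+\bm 1_{\{-\ell\le k<0\}}.
\end{equation}
Indeed, for $k\ge0$ this is \eqref{e:two} with $w_n'=w_{n+\ell}$, for $-\ell\le k<0$ it is \eqref{e:anchor}, and for $k<-\ell$ all the terms vanish. Thus the non-negative sequence $\psi_\ell$ starts from $0$ and its total increase is at most $\ell$, which gives \eqref{c1}. Summing \eqref{e:master} gives \eqref{c2}, \eqref{c3}, and $\sum_k\|d_{k+\ell}-d_k\|_{\vv}^2\le\ell$.

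\eqref{c4}: We have $\ell d_k=(z_{k+\ell}-z_k)-\sum_{j=1}^{\ell-1}(d_{k+j}-d_k)$. Since $\psi_1$ is non-increasing on $\N$, Minkowski's inequality yields
\[
\sqrt{(n+1)\psi_1(n)}\le\Big(\sum_{k=0}^n\|d_k\|_{\vv}^2\Big)^{1/2}\le\sqrt{\frac{n+1}{\ell}}+\sqrt\ell .
\]
It remains to take $\ell=\lceil\sqrt{n+1}\,\rceil\le2\sqrt{n+1}$.
\end{proof}

The next proof shows that only the frequencies between $1/n$ and $1/\sqrt n$ can make $\xi_n$ large.

\begin{prop}\label{p:log}
For every $n\ge1$, $\|\xi_n\|\le\frac1{2\pi}\log n+C$.
\end{prop}
\begin{proof}
The bounds on $(\xi_k)$ in Proposition~\ref{p:chords} remain valid after taking the scalar product with a unit vector, so we may suppose that $(\xi_k)$ is real-valued. Set
\[
m=\lceil\sqrt n\,\rceil,\qquad a=\frac1m\sum_{k=n}^{n+m-1}\xi_k,\qquad b=\frac1n\sum_{k=1}^n\xi_k.
\]
Proposition~\ref{p:chords}\eqref{c2} gives $|b|\le1$. For $n\le k<n+m$, items \eqref{c3} and \eqref{c4} give $|\xi_k-\xi_n|^2\le(m-1)\psi_1(n-1)\le9$. Therefore $|\xi_n|\le|a-b|+4$.

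For $\omega\in[-\pi,\pi]$, define
\[
F(\omega)=\sum_{k\ge1}(\xi_k-\xi_{k-1})e^{\ii k\omega},\quad
\phi_\ell(\omega)=\Big|\frac{\sin(\ell\omega/2)}{\ell\sin(\omega/2)}\Big|,\quad
P_\ell(\omega)=\min\Big\{\ell,\frac1{\ell\omega^2}\Big\}.
\]
Then $F\in L^2$, $\phi_\ell\le\min\{1,\pi/(\ell|\omega|)\}$, and $\frac1{2\pi}\int\phi_\ell^2=1/\ell$. By Parseval's identity, Proposition~\ref{p:chords}\eqref{c2} reads $\frac1{2\pi}\int|F|^2\phi_\ell^2\le1/\ell$. Hence $G=(1+|F|^2)/2\ge|F|$ satisfies
\begin{equation}\label{e:fejer}
(\forall\ell\ge1)\quad\frac1{2\pi}\int_{-\pi}^{\pi}G\phi_\ell^2\le\frac1\ell .
\end{equation}
Since $\phi_\ell\ge2/\pi$ for $|\omega|\le\pi/\ell$, it follows that $\int_{|\omega|\le\delta}G\le C\delta$ for every $\delta>0$. As $P_\ell\le\sum_{j\ge0}4^{1-j}\ell\,\bm 1_{\{|\omega|\le2^j/\ell\}}$, we deduce
\begin{equation}\label{e:poisson}
(\forall\ell\ge1)\quad\int_{-\pi}^{\pi}GP_\ell\le C.
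\end{equation}

For $k'\le k$ we have
\[
\xi_k-\xi_{k'}=\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)\sum_{k'<j\le k}e^{-\ii j\omega}\,d\omega
=\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)\,\frac{e^{-\ii k'\omega}-e^{-\ii k\omega}}{e^{\ii\omega}-1}\,d\omega .
\]
Averaging in $k$ and $k'$, we obtain $a-b=\frac1{2\pi}\int FK$ for a kernel $K$ such that
\[
|K|\le\min\Big\{2n,\ \frac{\phi_m+\phi_n}{2|\sin(\omega/2)|}\Big\}.
\]
We claim that
\begin{equation}\label{e:major}
|K|\le\frac1\pi\sum_{m<\ell\le n}\phi_\ell^2+C(P_m+P_n).
\end{equation}
If $|\omega|\le1/n$ then $|K|\le2P_n$, and if $|\omega|\ge1/m$ then $|K|\le\pi^2P_m$. In the remaining range, $P_m=m$, $P_n=1/(n\omega^2)$, and $|K|\le1/|\omega|+1+CP_n$. On the other hand, the identity $\sum_{\ell\ge1}\ell^{-2}\sin^2(\ell t)=t(\pi-t)/2$ for $t\in[0,\pi]$ gives
\[
\frac{\pi}{|\omega|}-\frac12\le\frac{|\omega|(2\pi-|\omega|)}{8\sin^2(\omega/2)}=\sum_{\ell\ge1}\phi_\ell^2\le P_m+\sum_{m<\ell\le n}\phi_\ell^2+\pi^2P_n,
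\]
which proves \eqref{e:major}. Altogether, \eqref{e:fejer}--\eqref{e:major} yield $|a-b|\le\frac1\pi\log(n/m)+C\le\frac1{2\pi}\log n+C$.
\end{proof}

In finite dimensions, oscillations of the orbit at well separated time scales turn out to be almost orthogonal, so that only a limited number of scales can be active at the same time.

\begin{prop}\label{p:dim}
Suppose that $d=\rank\vv<\infty$. Then $\|\xi_n\|\le Cd$ for every $n\ge1$.
\end{prop}
\begin{proof}
Note that $d\ge1$ and $\|\xi_1\|\le1$. Fix $n\ge1$ and $J\in\N$ with $2^J\le n<2^{J+1}$. We bound $\|\xi_{n+1}\|$.

\emph{Step 1: reduction to chords.} Set $m_i=2^{-i}\sum_{n<k\le n+2^i}\xi_k$, so that $m_0=\xi_{n+1}$ and
\[
m_{i+1}-m_i=2^{-i-1}\sum_{n<k\le n+2^i}(\xi_{k+2^i}-\xi_k).
\]
Proposition~\ref{p:chords} gives $\|m_J\|^2\le3$ and $\|m_{i+1}-m_i\|^2\le2^{-i}\psi_{2^i}(n)$. For a sequence $y$ in $\H\times\G$, put
\[
\|y\|_*=\frac1n\sum_{k\in\Z}\Big(1+\frac{|k|}n\Big)^{-2}\|y(k)\|_{\vv},
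\]
and use the same notation for real sequences. Then $\|1\|_*\le C$ and $\|y(\cdot+s)\|_*\le(1+|s|/n)^2\|y\|_*$. Since $\psi_\ell(n)\le\psi_\ell(k)$ for $1\le k\le n$, we obtain
\begin{equation}\label{e:step1}
\|\xi_{n+1}\|\le2+4\sum_{i<J}2^{-i/2}\|z_{\cdot+2^i}-z\|_*.
\end{equation}

\emph{Step 2: dyadic decomposition.} Fix an even smooth function $\chi\colon\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $j\ge0$, let $\kappa_j\colon\Z\to\R$ be the kernel whose symbol $\hat\kappa_j(\omega)=\sum_s\kappa_j(s)e^{\ii s\omega}$ equals $\chi(2^j\omega)$ on $[-\pi,\pi]$. Let $\kappa_{-1}$ be the unit mass at $0$. For $j\ge0$ we have $\kappa_j(s)=2^{-j}\kappa(2^{-j}s)$, where $\kappa$ is a fixed Schwartz function. Hence, for $1\le\ell\le2^j$,
\begin{equation}\label{e:kern}
\sum_s(1+2^{-j}|s|)^2|\kappa_j(s)|\le C,\qquad
\sum_s(1+2^{-j}|s|)^2|\kappa_j(s+\ell)-\kappa_j(s)|\le C\ell2^{-j}.
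\end{equation}
For $0\le j\le J$, set $\theta_j=\kappa_{j-1}-\kappa_j$ and $b_j=2^{-j/2}\,\theta_j*z$, so that
\[
z=\kappa_J*z+\sum_{j=0}^J2^{j/2}b_j.
\]
The kernel $\theta_j$ has sum zero and its symbol is supported in $2^{-j}\le|\omega|\le2^{2-j}$. Using $\|z_{k-s}-z_k\|_{\vv}\le\sqrt{|s|}$ and \eqref{e:kern}, we get, for every $k\in\Z$ and $i<J$,
\[
\|b_j(k)\|_{\vv}\le C,\qquad\|(\kappa_J*z)(k+2^i)-(\kappa_J*z)(k)\|_{\vv}\le C2^{i-J/2}.
\]
Moreover, $\|b_j(\cdot+2^i)-b_j\|_*\le C\min\{1,2^{i-j}\}\|b_j\|_*$. For $j\le i+1$ this follows from the bound on shifts, and for $j\ge i+2$ it follows from $b_j=\kappa_{j-2}*b_j$ and \eqref{e:kern}. Since $\sum_i2^{(j-i)/2}\min\{1,2^{i-j}\}\le C$, \eqref{e:step1} yields
\begin{equation}\label{e:step2}
\|\xi_{n+1}\|\le C+C\sum_{j=0}^J\|b_j\|_*.
\end{equation}

\emph{Step 3: almost orthogonality.} Let $i+3\le j\le J$ and set $g(k)=\scal{(\theta_i*z)(k)}{(\theta_j*z)(k)}_{\vv}$. Since both kernels have sum zero,
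\[
g(k)=-\frac12\sum_{s,t}\theta_i(s)\theta_j(t)\|z_{k-s}-z_{k-t}\|_{\vv}^2 .
\]
Therefore Proposition~\ref{p:chords}\eqref{c1} gives
\[
\sum_k|g(k+1)-g(k)|\le\sum_{s,t}|\theta_i(s)||\theta_j(t)||s-t|\le C2^j.
\]
Next, $(\kappa_{i+3}*g)(k)=\sum_{s,t}\Theta(s,t)\scal{z_{k-s}}{z_{k-t}}_{\vv}$, where the kernel $\Theta$ has the symbol $\hat\kappa_{i+3}(\omega+\omega')\hat\theta_i(\omega)\hat\theta_j(\omega')$. Where the last two factors are non-zero, the distance from $\omega+\omega'$ to $2\pi\Z$ is at least $2^{-i}-2^{2-j}\ge2^{-i-1}$, so the first factor vanishes. Thus $\kappa_{i+3}*g=0$ and
\[
\sum_k|g(k)|\le\sum_s|\kappa_{i+3}(s)|\sum_k|g(k)-g(k-s)|\le C2^j\sum_s|s||\kappa_{i+3}(s)|\le C2^{i+j}.
\]
Now let $\varepsilon_j(k)$ be the sum of $|\scal{b_i(k)}{b_j(k)}_{\vv}|$ over the indices $0\le i\le J$ with $|i-j|\ge3$. We obtain
\begin{equation}\label{e:step3}
\|\varepsilon_j\|_*\le\frac Cn\sum_{i\le J}2^{(i+j)/2}\le C2^{(j-J)/2}.
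\end{equation}

\emph{Step 4: counting dimensions.} Fix $k$ and a residue class modulo $3$. The vectors $b_j(k)$ with $j$ in this class and $\|b_j(k)\|_{\vv}^2>\varepsilon_j(k)$ have a strictly diagonally dominant, hence invertible, Gram matrix for $\scal{\cdot}{\cdot}_{\vv}$. There are therefore at most $d$ of them, and
\[
\sum_{j=0}^J\|b_j(k)\|_{\vv}\le Cd+\sum_{j=0}^J\sqrt{\varepsilon_j(k)}.
\]
By the Cauchy-Schwarz inequality and \eqref{e:step3}, $\|\sqrt{\varepsilon_j}\|_*\le C2^{(j-J)/4}$. Hence $\sum_j\|b_j\|_*\le Cd$, and \eqref{e:step2} completes the proof.
\end{proof}

\begin{teo}\label{t:upper}
In the context of Problem~\ref{prob}, let $(x_n,v_n)_{n\in\N}$ be generated by Algorithm~\ref{alg} from an arbitrary starting point $w_0$, and set $E=\|w_0-\bar w\|_{\vv}/\sqrt{2\mu}$. Then the following hold for every $n\ge1$, with an absolute constant $C$:
\begin{enumerate}
\item\label{u1} $\|x_n-c\|\le\rho\big(\frac1{2\pi}\log n+C\big)+E$.
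\item\label{u2} If $\vv$ has finite rank, then $\|x_n-c\|\le C\rho\rank\vv+E$. In particular, $(x_n)_{n\in\N}$ is bounded when $\H$ and $\G$ are finite dimensional.
\item\label{u3} $\big\|\frac1n\sum_{k=1}^nx_k-c\big\|\le\rho+E/\sqrt n$.
\end{enumerate}
\end{teo}
\begin{proof}
Let $(x_n')_{n\in\N}$ be the primal sequence started from $\bar w$. By \eqref{e:forget}, $\sum_{n\ge1}\|x_n-x'_n\|^2\le E^2$, so it suffices to treat the case $w_0=\bar w$. If $\rho=0$, then \eqref{e:anchor} gives $x_n=c$ for every $n$. If $\rho>0$, the assertions follow from Proposition~\ref{p:log}, Proposition~\ref{p:dim}, and Proposition~\ref{p:chords}\eqref{c2}, respectively.
\end{proof}

\begin{rem}
\begin{enumerate}
\item When $w_0=\bar w$, the bounds \eqref{u1} and \eqref{u3} do not depend on $L$, $\varUpsilon$, or $\Sigma$. All three bounds include the critical case $\|\Sigma^{1/2}L\varUpsilon^{1/2}\|=1$ studied in \cite{BR}.
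\item Assertions \eqref{u1} and \eqref{u3} are nonlinear counterparts of two classical facts on a power series bounded by $1$ in the unit disc. Its partial sums are at most $\frac1\pi\log n+O(1)$, by a theorem of Landau \cite{landau}, and their averages are at most $1$, by a theorem of Fej\'er \cite{zygmund}. Our constant is half of Landau's because SDR smooths over about $\sqrt n$ iterations. A similar halving is known for the Lebesgue constants of Borel summation \cite{lorch}.
\end{enumerate}
\end{rem}

\section{Lower bounds for Algorithm~\ref{alg}}\label{sec:lower}
In this section we provide two examples. The first one attains the constant in Theorem~\ref{t:upper}\eqref{u1}, and the second one attains the dependence on the dimension in Theorem~\ref{t:upper}\eqref{u2}.

\subsection{A linear example with logarithmic growth}
Given a unit vector $e\in L^2(\R)$, consider
\begin{equation}\label{e:ex1}
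\H=\R,\quad\G=L^2(\R),\quad A\colon x\mapsto x-2,\quad L\colon x\mapsto xe,\quad B\colon H^1(\R)\to\G\colon y\mapsto y'.
\end{equation}
The operator $B$ is skew-adjoint, hence maximally monotone. This is an instance of Problem~\ref{prob} with $\bar w=(0,0)$ and $\mu=c=\rho=1$. We take $\varUpsilon=\tau\id$ and $\Sigma=\sigma\id$, where $\tau,\sigma>0$ and $\tau\sigma\le1$.

For a power series $f$, let $s_k(f)$ be the sum of its coefficients of order at most $k$. Let $K_n$ be a negative binomial random variable with
\[
\mathbb P(K_n=k)=\binom{n+k-1}{k}\frac{\sigma^k}{(1+\sigma)^{n+k}}\qquad(k\in\N).
\]
Its mean is $n\sigma$ and its variance is $n\sigma(1+\sigma)$. We first show that SDR can simulate a summation method for bounded power series.

\begin{prop}\label{p:real}
Let $f$ be a real power series such that $|f|\le1$ in the unit disc, $f(0)=0$, and $s_k(f)\ge0$ for every $k\in\N$. Then there exists a unit vector $e\in L^2(\R)$ such that, whenever $\tau\sigma\le1$, Algorithm~\ref{alg} applied to \eqref{e:ex1} from $(0,0)$ satisfies
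\[
(\forall n\ge1)\quad|x_n-\mathbb E\,s_{K_n}(f)|\le C_{\tau,\sigma},
\]
where $C_{\tau,\sigma}$ depends only on $\tau$ and $\sigma$.
\end{prop}
\begin{proof}
By the maximum principle, $|f|<1$ in the disc. For $\re p\ge0$ and $p\ne0$, define
\[
F(p)=f\Big(\frac1{1+p}\Big),\qquad Y(p)=\frac{1+F(p)}{1-F(p)},\qquad\zeta(p)=\frac1{p+Y(p)}.
\]
Then $\re Y>0$ and $\re\zeta>0$. Applying \eqref{e:herglotz} to $\re\zeta$, we obtain
\[
(\forall p>0)\quad p\zeta(p)=\alpha p^2+\int_{\R}\frac{p^2}{p^2+t^2}\,d\nu(t).
\]
Since $p\zeta(p)\to1$ as $p\to+\infty$, we have $\alpha=0$ and $\nu(\R)=1$. Since $f(r)=(1-r)\sum_ks_k(f)r^k\ge0$ for $0\le r<1$, we have $\zeta(p)\le1$ for $p>0$, and hence $\nu(\{0\})=0$. Therefore $\nu$ has the even density $\nu'(t)=\pi^{-1}\re\zeta(\ii t)$. Let $e$ be the function whose unitary Fourier transform is $\hat e(\omega)=|\omega|^{-1}\sqrt{\nu'(1/\omega)}$. It is real-valued, and the substitution $t=1/\omega$ gives $\|e\|=1$ and
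\begin{equation}\label{e:zeta}
(\forall p>0)\quad\scal{e}{B(\id+pB)^{-1}e}=\int_{\R}\frac{p\omega^2}{1+p^2\omega^2}\,|\hat e(\omega)|^2d\omega=\zeta(p).
\end{equation}

The recurrence \eqref{e:alg} reads
\[
(1+\tau)x_{n+1}=x_n-\tau\scal{e}{v_n}+2\tau,\qquad
v_{n+1}=B\Big(\frac{v_n-v_{n+1}}\sigma+(2x_{n+1}-x_n)e\Big).
\]
It iterates a continuous affine map, so $X(t)=\sum_nx_nt^n$ and $U(t)=\sum_nv_nt^n$ converge for small $t>0$. Set $\lambda=1-t$ and $p=\lambda/\sigma$. Since the graph of $B$ is a closed subspace, we get
\[
\Big(1+\frac\lambda\tau\Big)X+t\scal{e}{U}=\frac{2t}\lambda,\qquad U=(2-t)X\,B(\id+pB)^{-1}e .
\]
In view of \eqref{e:zeta} and $t(2-t)=1-\lambda^2$, this gives
\[
X=\frac{2t}{\lambda}\,\frac{p+Y}{(1+\lambda/\tau)(Y+H)},\quad\text{where}\quad
H=\frac\lambda\sigma+\frac{1-\lambda^2}{1+\lambda/\tau}=\Big(\frac1\sigma-\tau\Big)\lambda+\tau\frac{1+\tau\lambda}{\tau+\lambda}
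\]
and $Y=Y(p)$. As $1+F=2Y/(1+Y)$, we deduce
\begin{equation}\label{e:remainder}
X-\frac t\lambda\big(1+F(p)\big)=2t\,\frac{\sigma^{-1}-\big((\tau\sigma)^{-1}-1\big)\lambda Y-\tau^{-1}Y^2}{(1+\lambda/\tau)(Y+H)(1+Y)}.
\end{equation}
For complex $t$ with $|t|<1$, we have $\re\lambda>0$ and $|\lambda|<2$. The last term of $H$ maps the right half-plane into the closed disc whose diameter joins $1$ and $\tau^2$. Thus $H$ is bounded and $\re H\ge\min\{1,\tau^2\}$. Together with $\re Y>0$, this bounds $|Y+H|$ and $|1+Y|$ from below by a positive multiple of $1+|Y|$. Hence the right-hand side of \eqref{e:remainder} is holomorphic in the unit disc and bounded by a constant depending only on $\tau$ and $\sigma$. Its Taylor coefficients obey the same bound. Finally,
\[
\frac t\lambda F(p)=t\sum_{k\ge0}s_k(f)\frac{\sigma^k}{(1+\sigma-t)^{k+1}}=\sum_{n\ge1}\mathbb E\,s_{K_n}(f)\,t^n,
\]
and the claim follows by comparing coefficients.
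\end{proof}

\begin{teo}\label{t:linear}
For Algorithm~\ref{alg} applied to \eqref{e:ex1}, the following hold:
\begin{enumerate}
\item\label{l1} There exists a unit vector $e\in L^2(\R)$ such that, for all $\tau,\sigma>0$ with $\tau\sigma\le1$ and every starting point,
\[
\limsup_{n\to\infty}\frac{x_n}{\log n}=\frac1{2\pi}.
\]
\item\label{l2} For every $n\ge2$, there exists a unit vector $e$ such that $\bm Z\ne\varnothing$ and, for $\tau=\sigma=1$ and $w_0=(0,0)$, we have $x_n\ge\frac1{2\pi}\log n-C$.
\end{enumerate}
\end{teo}
\begin{proof}
We use a variant of Fej\'er's polynomials \cite[Chapter~VIII]{zygmund}. For $N\ge2$ and $0<\delta\le\pi$, set
\[
g_{N,\delta}(z)=\sum_{j=1}^{N-1}\gamma_j\,(z^{N-j}-z^{N+j}),\qquad
\gamma_j=\frac{1-\cos j\delta}{\pi}\Big(\frac1j-\frac1N\Big)\ge0.
\]
Then $g_{N,\delta}(0)=g_{N,\delta}(1)=0$. Moreover, $|g_{N,\delta}(e^{\ii\omega})|=|\sum_j2\gamma_j\sin j\omega|$ is the modulus of a Fej\'er mean of the function $\operatorname{sgn}(\omega)\bm 1_{\{|\omega|<\delta\}}$. It is therefore at most $1$, and it tends to $0$ uniformly for $2\delta\le|\omega|\le\pi$ as $N\to\infty$.

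We have $s_k(g_{N,\delta})\ge\sum_{|k-N|<j<N}\gamma_j\ge0$. By summation by parts, the terms containing $\cos j\delta$ contribute at most $1/\sin(\delta/2)$ in absolute value to this sum. Thus
\[
(\forall k\in\N)\quad s_k(g_{N,\delta})\ge\frac1\pi\log\frac N{1+|k-N|}-C_\delta,\qquad C_\delta=1+\frac1{\sin(\delta/2)}.
\]
If $n=\lceil N/\sigma\rceil$, then $\mathbb E|K_n-N|\le\sigma+\sqrt{n\sigma(1+\sigma)}$, and Jensen's inequality gives
\begin{equation}\label{e:jensen}
\mathbb E\,s_{K_n}(g_{N,\delta})\ge\frac1{2\pi}\log N-C_\delta-C'_\sigma,
\end{equation}
where $C'_\sigma$ depends only on $\sigma$.

\eqref{l1}: Set $\alpha_i=i/(i+1)$ and $f_0=0$. We construct $f_i=f_{i-1}+\alpha_ig_{N_i,\delta_i}$ with $\|f_i\|_\infty<1$ on the unit circle. Since $f_{i-1}(1)=0$, we can choose $\delta_i\le\pi/2$ such that $|f_{i-1}(e^{\ii\omega})|<1-\alpha_i$ for $|\omega|\le2\delta_i$. We then choose $N_i$ so large that $\log N_i\ge iC_{\delta_i}$ and $|g_{N_i,\delta_i}|<1-\|f_{i-1}\|_\infty$ on the rest of the circle.

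For each $k$, the sequence $(s_k(f_i))_{i\in\N}$ is non-decreasing and bounded by $k+1$. Hence $(f_i)$ converges coefficientwise, and thus pointwise in the disc, to a series $f$ satisfying the hypotheses of Proposition~\ref{p:real}. Moreover, $s_k(f)\ge\alpha_is_k(g_{N_i,\delta_i})$ for all $i$ and $k$. Let $e$ be the vector associated with $f$. Along $n_i=\lceil N_i/\sigma\rceil$, \eqref{e:jensen} yields $\liminf_ix_{n_i}/\log n_i\ge1/(2\pi)$ for the sequence started from $(0,0)$. By \eqref{e:forget}, the same holds for every starting point. The opposite inequality is Theorem~\ref{t:upper}\eqref{u1}.

\eqref{l2}: Proposition~\ref{p:real} with $f=g_{n,\pi}$ and \eqref{e:jensen} provide a unit vector $e$ for which the inequality holds. Since $x_n$ depends continuously on $e$, we may take $e\in H^1(\R)$ after increasing $C$ by $1$. Then $\scal{e}{e'}=0$, so that $(2,2e')\in\bm Z$.
\end{proof}

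\begin{cor}\label{c:drs}
There exist a maximally monotone and strongly monotone subdifferential $\widetilde A$ and a skew-adjoint operator $B$ on $L^2(\R)$, whose domains intersect, with the following property. For every $\tau>0$ and every $y_0$, the DRS iterates
\[
y_{n+1}=y_n-J_{\tau\widetilde A}y_n+J_{\tau B}(2J_{\tau\widetilde A}y_n-y_n)
\]
satisfy $\limsup_n\|J_{\tau\widetilde A}y_n\|/\log n=1/(2\pi)$.
\end{cor}
\begin{proof}
Take $e$ as in Theorem~\ref{t:linear}\eqref{l1} and set $\widetilde A=\id-2e+N_{\R e}$, so that $J_{\tau\widetilde A}y=J_{\tau A}(\scal{e}{y})e$. Apply Algorithm~\ref{alg} to \eqref{e:ex1} with $\sigma=1/\tau$ and $w_0=(0,-\sigma y_0)$. Using $J_{\sigma B^{-1}}(\sigma y)=\sigma(y-J_{\tau B}y)$, an induction gives $y_n=x_ne-\tau v_n$ and $J_{\tau\widetilde A}y_n=x_{n+1}e$.
\end{proof}

\subsection{A nonlinear example in finite dimensions}
We now prescribe the iterates first and obtain $B$ by monotone extension, as is done in performance estimation \cite{RTBG}. The dual orbit is loaded onto $q$ circles with radii $2^{j/2}$ and angular velocities close to $2^{-j}$. Superposed rotations of this kind appear in \cite{assouad,edelstein}. The circles are then damped shortly before a common deadline, and each of them raises the primal iterate by a fixed amount. An extra decelerating coordinate pays for the changes of regime.

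\begin{teo}\label{t:finite}
There exist absolute constants $\rho,\varepsilon>0$ and $q_0$ with the following property. Let $q\ge q_0$ be an integer, and set $\H=\R$, $\G=\R\times\R^{2q+1}$, $L\colon x\mapsto(x,0)$, and $A\colon x\mapsto x-2\rho$. Then there is a maximally monotone operator $B$ on $\G$ such that $0\in B0$, $\bm Z\ne\varnothing$, and Algorithm~\ref{alg} with $\varUpsilon=\id$, $\Sigma=\id$, and $w_0=(0,0)$ satisfies
\[
\max_{k\le2^{3q+2}}x_k\ge\rho+\frac{\varepsilon q}{8}.
\]
\end{teo}
For $\bar w=(0,0)$, both the center and the radius in \eqref{e:ball} are equal to this constant $\rho$.
\begin{proof}
\emph{Step 1: reduction.} Suppose that $z(0)=0$, that $z(1),\dots,z(n)\in\R^{2q+1}$, and that $\eta_1,\dots,\eta_n\ge0$. Set $r(k)=z(k-1)-z(k)$ and suppose that
\begin{align}
\scal{r(k)-r(l)}{z(k)-z(l)}&\ge(\eta_k-\eta_l)^2&&(1\le l<k\le n),\label{e:int1}\\
\scal{r(k)}{z(k)}&\ge\eta_k^2-\rho^2&&(1\le k\le n).\label{e:int2}
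\end{align}
Put $y_k=(\rho+\eta_k,r(k))$ and $v_k=(\rho-\eta_k,z(k))$. These inequalities say that the pairs $(y_k,v_k)$, together with $(0,0)$, form a monotone set. Let $B_0$ be a maximally monotone extension of this set, let $D$ be a closed ball containing $0$ and all the $v_k$ in its interior, and define $B=(B_0^{-1}+N_D)^{-1}$. Then $B$ is also a maximally monotone extension. The operator $B^{-1}+L(L^*\cdot-2\rho)$ is maximally monotone with bounded domain, so it has a zero $\hat v$, and $(2\rho-L^*\hat v,\hat v)\in\bm Z$.

The primal update is $2x_k-x_{k-1}=2\rho-L^*v_{k-1}$. Hence, by induction, the argument of $J_{B^{-1}}$ at step $k$ is $(2\rho,z(k-1))=y_k+v_k$, and the dual iterates are $v_1,\dots,v_n$. Therefore $x_1=\rho$ and $x_{k+1}-\rho=(x_k-\rho+\eta_k)/2$, which gives
\begin{equation}\label{e:gain}
x_{n+1}\ge\rho+\eta_n/2.
\end{equation}

\emph{Step 2: the orbit.} Let $\delta,\varepsilon\in\left]0,1/6\right]$ and $\Gamma\ge1$ be constants to be fixed at the end, and assume that $q\ge8$ and $2^{-q}\le\delta$. The constants $C$ below do not depend on $\delta$, $\varepsilon$, $\Gamma$, or $q$. Set
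\[
J=3q,\quad\mathcal J=\{2q+1,\dots,J\},\quad T=2^{J+1},\quad N=2^{J-4},\quad n=T+N-4^q,
\]
and, for $a\in\N$, $I_a=\{2^a,\dots,2^{a+1}-1\}$. For $T\le k\le n$ and $j\in\mathcal J$, define
\[
s_k=N-(k-T),\qquad\eta_k=\varepsilon\log\frac N{s_k},\qquad\beta_j(k)=\Big(\Big(\frac{2^j}{s_k}\Big)^{1/4}-1\Big)_+ ,
\]
and for $k<T$ set $\eta_k=\beta_j(k)=0$. Note that $\{T,\dots,n\}\subset I_{J+1}$, that $n+1\le2^{3q+2}$, and that $\eta_n=\varepsilon(q-4)\log2\ge\varepsilon q/4$. In view of \eqref{e:gain}, it only remains to satisfy \eqref{e:int1} and \eqref{e:int2}.

We write $z=(z_0,(z_j)_{j\in\mathcal J})\in\R\times\mathbb C^{\mathcal J}$ and define the orbit by $r_0(k)=-\Gamma2^{-a/2}$ for $k\in I_a$, and
\[
(\forall j\in\mathcal J)\quad r_j(k)=
\begin{cases}
0,&\text{if }k<2^j;\\
-2^{-j/2},&\text{if }k\in I_j;\\
2^{-j}\big(\ii+\delta\beta_j(k)\big)z_j(k),&\text{if }k\ge2^{j+1}.
\end{cases}
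\]
Thus $z_j$ moves along the real axis from $0$ to $2^{j/2}$ during $I_j$. At each later step it is divided by $1+\delta2^{-j}\beta_j(k)+\ii2^{-j}$, so it turns clockwise by an angle in $[2^{-j-2},2^{-j}]$. The normalized radius $R_j=2^{-j/2}|z_j|$ is at most $1$ and satisfies
\begin{equation}\label{e:radstep}
0\le R_j(k-1)-R_j(k)\le\delta2^{-j}\beta_j(k)+4^{-j}\qquad(k\ge2^{j+1}).
\end{equation}
We have $\sum_k2^{-j}\beta_j(k)\le2^{-3j/4}\sum_{s=1}^{2^j}s^{-1/4}\le2$ and $n4^{-j}\le2^{-q}\le\delta$. Hence
\begin{equation}\label{e:rad}
1-3\delta\le R_j(k)\le1\qquad(k\ge2^{j+1}).
\end{equation}
We also record that, for $k\ge T$,
\begin{equation}\label{e:beta}
\beta_J(k)\ge(N/s_k)^{1/4},\qquad\sum_{j\in\mathcal J}\beta_j(k)\le C\beta_J(k),\qquad\eta_k^2\le C\varepsilon^2\beta_J(k).
\end{equation}
Fix $l<k$ and denote by $P_j=\scal{r_j(k)-r_j(l)}{z_j(k)-z_j(l)}$ the contribution of the coordinate $j$ to \eqref{e:int1}.

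\emph{Step 3: \eqref{e:int1} when $l\ge T$.} Here $P_0=0$. Put $s=s_k$, $s'=s_l$, $u=(k-l)/s'=1-s/s'$, and $Q=(s'/s)^{1/4}u^2$. Let $\varphi_j$ be the angle by which $z_j$ turns between the times $l$ and $k$. Then
\begin{multline}\label{e:Pj}
\frac{P_j}\delta=\big(\beta_j(k)R_j(k)-\beta_j(l)R_j(l)\big)\big(R_j(k)-R_j(l)\big)\\
+\big(\beta_j(k)+\beta_j(l)\big)R_j(k)R_j(l)(1-\cos\varphi_j).
\end{multline}
The first term is at least $-\Lambda_j$, where $\Lambda_j=(\beta_j(k)-\beta_j(l))(R_j(l)-R_j(k))$. We have $\Lambda_j=0$ if $2^j\le s$, and in all cases
\[
0\le\beta_j(k)-\beta_j(l)\le(2^j/s)^{1/4}u.
\]
The average of $t^{-1/4}$ over $t\in\{s,\dots,s'-1\}$ is at most $2s'^{-1/4}$, and $4^{-j}\le\delta/n\le\delta2^{-3j/4}s'^{-1/4}$. Hence \eqref{e:radstep} gives
\[
R_j(l)-R_j(k)\le3\delta(s'/2^j)^{3/4}u.
\]
If $2^j\ge s'$, it follows that $\Lambda_j\le3\delta Q(s'/2^j)^{1/2}$. If $s<2^j<s'$, then $R_j(l)-R_j(k)\le6\delta u$, by the last display when $u\le1/2$ and by \eqref{e:rad} otherwise. In this case $\Lambda_j\le6\delta Q(2^j/s')^{1/4}$. Summing the two geometric series, we obtain $\sum_j\Lambda_j\le C\delta Q$.

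The second term in \eqref{e:Pj} is non-negative. Since $4^q\le s'\le N$, there is $j\in\mathcal J$ with $16s'\le2^j<32s'$. For this index, $\beta_j(k)\ge(s'/s)^{1/4}$ and $u/128\le\varphi_j\le1$, so the second term is at least $Q/C$. Finally, $\log^2(s'/s)\le CQ$. Thus \eqref{e:int1} holds provided that
\begin{equation}\label{e:cond}
\delta(C^{-1}-C\delta)\ge C\varepsilon^2.
\end{equation}

\emph{Step 4: \eqref{e:int1} when $l<T$.} Let $l\in I_a$ and $k\in I_b$, so that $a\le J$. If $a=b$, then $\eta_k=\eta_l=0$ and every $P_j$ vanishes. Suppose that $a<b$ and set $\Delta=\min\{1,(k-l)2^{-a}\}$. The first $2^a$ times after $l$ belong to $I_a\cup I_{a+1}$, and therefore
\begin{equation}\label{e:clock}
P_0\ge\Gamma^2\big(2^{-a/2}-2^{-b/2}\big)2^{-(a+1)/2}\,2^a\Delta\ge\Gamma^2\Delta/5.
\end{equation}
For $j\in\mathcal J$, put $h_j=r_j-\ii2^{-j}z_j$, so that $P_j=\scal{h_j(k)-h_j(l)}{z_j(k)-z_j(l)}$. Before time $T$, $h_j$ vanishes outside $I_j$ and $|h_j|\le2^{1-j/2}$. From time $T$ on, $h_j=\delta2^{-j}\beta_jz_j$.

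First suppose that $k\le T+N/2$. Up to time $k$ we have $\beta_j\le2$, and $\beta_j=0$ unless $j\ge J-4$. Hence $|r_j|$ and $|h_j|$ are at most $2^{1-j/2}$ up to time $k$. Moreover, $P_j\ne0$ for at most seven indices $j\in\mathcal J$, all of which satisfy $j\ge a-4$. For these indices, $|P_j|\le8\min\{1,(k-l)2^{-j}\}\le C\Delta$. In addition, $\eta_k^2\le\min\{1,2(k-T)_+/N\}\le C\Delta$. So \eqref{e:int1} follows from \eqref{e:clock} if $\Gamma\ge C$.

Now suppose that $k>T+N/2$, so that $\Delta\ge1/32$. The only term involving $h_j(l)$ is the one with $j=a$. Its modulus is at most $4$, which is absorbed by \eqref{e:clock} if $\Gamma\ge C$. By \eqref{e:rad},
\[
(\forall j\in\mathcal J)\quad\scal{h_j(k)}{z_j(k)-z_j(l)}\ge\delta\beta_j(k)R_j(k)\big(R_j(k)-1\big)\ge-3\delta^2\beta_j(k).
\]
For $j=J$, the point $z_J(l)$ lies in the real segment $[0,2^{J/2}]$, whereas $z_J(k)$ has turned by an angle in $[2^{-7},1]$. Thus
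\[
\scal{h_J(k)}{z_J(k)-z_J(l)}\ge\delta\beta_J(k)R_J(k)\big(1-3\delta-\cos2^{-7}\big).
\]
By \eqref{e:beta}, the sum of these terms is at least $\delta(C^{-1}-C\delta)\beta_J(k)$. This is at least $\eta_k^2$ under a condition of the form \eqref{e:cond}.

\emph{Step 5: \eqref{e:int2} and the constants.} For $k\in I_b$ we have $r_0(k)z_0(k)\ge-\Gamma^22^{-b/2}\sum_{a\le b}2^{a/2}\ge-4\Gamma^2$. If $b\in\mathcal J$, the coordinate $b$ contributes at least $-1$. Every other $j\in\mathcal J$ contributes $\delta\beta_j(k)R_j(k)^2\ge0$. For $k\ge T$, the contribution of $J$ is at least $\eta_k^2$, by \eqref{e:rad}, \eqref{e:beta}, and \eqref{e:cond}. Hence \eqref{e:int2} holds with $\rho^2=4\Gamma^2+1$. To conclude, let $C$ be the largest of the constants above, take $\Gamma=C$, choose $\delta$ and then $\varepsilon$ so that \eqref{e:cond} holds, and choose $q_0\ge8$ with $2^{-q_0}\le\delta$.
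\end{proof}

The following corollary collects the upper and lower bounds for solvable problems.

\begin{cor}\label{c:law}
For $n\ge2$ and $2\le d\le\infty$, let $\Omega(n,d)$ be the supremum of $\max_{0\le k\le n}\|x_k-c\|/\rho$ over all instances of Problem~\ref{prob} with $\rho>0$, $\bm Z\ne\varnothing$, and $\dim\H+\dim\G\le d$, and over all metrics allowed in Algorithm~\ref{alg}, with $w_0=\bar w$. Then
\[
\Big|\Omega(n,\infty)-\frac1{2\pi}\log n\Big|\le C\qquad\text{and}\qquad
C^{-1}\min\{d,\log n\}\le\Omega(n,d)\le C\min\{d,\log n\}.
\]
The same estimates hold if the condition $\bm Z\ne\varnothing$ is omitted.
\end{cor}
\begin{proof}
The upper bounds follow from Theorem~\ref{t:upper}, and the first lower bound follows from Theorem~\ref{t:linear}\eqref{l2}. For the second one, let $q$ be the largest integer such that $2q+3\le d$ and $2^{3q+2}\le n$. If $q\ge q_0$, we apply Theorem~\ref{t:finite}. Otherwise $\min\{d,\log n\}\le C$, and it suffices to note that $\|x_0-c\|=\rho$.
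\end{proof}

\section{Divergence of continuous methods}\label{sec:any}
In this section we show that the boundedness obtained in Theorem~\ref{t:upper}\eqref{u2}\&\eqref{u3} cannot be improved to convergence, even by changing the algorithm. Set
\[
\H=\R,\qquad\G=\R^2,\qquad A\colon x\mapsto x-2,\qquad L\colon x\mapsto(x,0),\qquad S=\{0\}\times\left]-\infty,0\right].
\]
Let $\mathcal B$ be the set of maximally monotone operators $B$ on $\R^2$ such that $S\subset B0$. Each of them defines an instance of Problem~\ref{prob} with $\bar w=(0,0)$ and $c=\rho=1$. We endow $\mathcal B$ with the topology of pointwise convergence of the resolvents. These resolvents are exactly the firmly nonexpansive maps of $\R^2$ that vanish on $S$. By the Arzel\`a-Ascoli theorem, $\mathcal B$ is compact and metrizable.

\begin{teo}\label{t:any}
Let $(\Phi_n)_{n\in\N}$ be continuous maps from $\mathcal B$ to $\R$ such that $\Phi_n(B)$ converges to the primal solution for every $B\in\mathcal B$ with $\bm Z\ne\varnothing$. Then, for every $B$ in a dense $G_\delta$ subset of $\mathcal B$, each point of $[0,2]$ is a cluster point of $(\Phi_n(B))_{n\in\N}$.
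\end{teo}
\begin{proof}
Fix $\hat x\in[0,2]$. We claim that the operators for which $\hat x$ is the primal solution are dense in $\mathcal B$. Let $B\in\mathcal B$, let $p_1,\dots,p_m\in\R^2\setminus S$, and let $0<\varepsilon<1$. Let $P$ be the projection onto the closed unit disc centered at $(0,1)$. The map $(1-\varepsilon)J_B+\varepsilon P$ is firmly nonexpansive and vanishes on $S$, so it is the resolvent of some $B_\varepsilon\in\mathcal B$. Set $y_i=J_{B_\varepsilon}p_i$ and $b_i=p_i-y_i$. Since $S\subset B0$, monotonicity forces the domain of $B$ to lie in the closed upper half-plane. As $Pp_i\ne0$, the second coordinate of each $y_i$ is strictly positive.

The set $(\{0\}\times S)\cup\{(y_i,b_i)\}_{1\le i\le m}$ is contained in $\gra B_\varepsilon$, hence it is monotone. We add to it the pair
\[
\hat y=(\hat x,0),\qquad\hat v=(2-\hat x,-\Lambda).
\]
For $b\in S$ we have $\scal{\hat y}{\hat v-b}=\hat x(2-\hat x)\ge0$, and $\scal{\hat y-y_i}{\hat v-b_i}\to+\infty$ as $\Lambda\to+\infty$. So the enlarged set is monotone for large $\Lambda$. Any maximally monotone extension $B'$ belongs to $\mathcal B$, admits $(\hat x,\hat v)$ as a Kuhn-Tucker point, and satisfies $J_{B'}p_i=y_i$. Since $y_i\to J_Bp_i$ as $\varepsilon\downarrow0$, the claim is proved.

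It follows that, for every $k\ge1$, the open set $\bigcup_{n\ge k}\{B\in\mathcal B\mid|\Phi_n(B)-\hat x|<1/k\}$ is dense. We intersect these sets over all $k$ and all rational $\hat x\in[0,2]$ and apply Baire's theorem.
\end{proof}

\begin{rem}
\begin{enumerate}
\item If $B_k\to B$ in $\mathcal B$, each $(y,v)\in\gra B$ is the limit of points $(y_k,v_k)\in\gra B_k$. Since $v_k=J_{\Sigma B_k^{-1}}(v_k+\Sigma y_k)$ and these resolvents are uniformly Lipschitz continuous, $J_{\Sigma B_k^{-1}}\to J_{\Sigma B^{-1}}$ locally uniformly for every metric $\Sigma$. Hence Theorem~\ref{t:any} applies to the primal iterates of Algorithm~\ref{alg} and to their averages. For the averages, Theorem~\ref{t:upper}\eqref{u3} shows that the set of cluster points is generically equal to the ball $[0,2]$.
\item The theorem also covers variants with prescribed relaxation, inertia, anchoring, or variable metrics, as well as the Dykstra-like method of \cite{dykstra} applied to $B$ and $N_{\R\times\{0\}}$, provided that they solve the instances with $\bm Z\neq\varnothing$. In particular, the result of \cite{dykstra} for convex functions with intersecting domains does not extend to monotone operators in the plane. The theorem says nothing about methods whose iterates depend discontinuously on $B$.
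\end{enumerate}
\end{rem}

\end{document}
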